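# Translating Constant Domains into First-Order Intuitionistic Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical logic embeds into first-order intuitionistic logic IntQ through a negative translation. We ask whether the same can be done for the logic of constant domains IntQC, whose refined nested calculus differs from that of IntQ only in a side condition. We work without equality or function symbols. A translation replaces atoms, connectives and quantifiers by fixed templates. It may use auxiliary predicates and axioms, and may represent a formula by a $k$-tuple of formulae, but it adds no free variables.

We prove that an extension of IntQC has a faithful, derivability-preserving translation of dimension $k$ iff it is the logic of a set of Heyting algebras with at most $2^k$ elements each. In particular, IntQC has none. Nor is there a one-dimensional $t$ such that $\phi\in\mathsf{IntQC}$ iff $\phi^t\in\mathsf{IntQ}$. By contrast, the cut-free nested calculus yields a two-dimensional reduction that preserves and reflects theoremhood. Last, we determine the maximal polarity classes of sequents on which the two logics agree: there are seven.

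## 1 Introduction

In 1933, Gödel and Gentzen showed that classical reasoning can be carried out intuitionistically once the logical symbols are suitably redefined [Göd33]. Three decades later, Grzegorczyk introduced the logic IntQC of Kripke models with constant domains [Grz64]. It extends IntQ with the axiom

$$\forall x(\phi\lor\psi)\supset\forall x\phi\lor\psi\qquad(x\text{ not free in }\psi).\tag{CD}$$

This logic appears much closer to IntQ than classical logic does. It has the same propositional fragment, and it has a constructive computational interpretation [Asc18].

The proximity is most visible in Lyon's thesis [Lyo21, Ch. 5], where the method of refinement produces nested calculi for the two logics with the same rules. They differ only in the grammar, $S4$ or $S5$, that decides which parameters may instantiate a quantifier. This suggests a question which, to our knowledge, has not been raised:

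> *Can this change in the side condition be simulated by a change in the formula, so that the calculus for IntQ does the work of both? In other words, does IntQC have a negative translation?*

The opposite simulation is well known: one turns the domain atoms of the labelled calculus into an existence predicate and relativizes the quantifiers to it.

Some restriction on translations is needed to make the question meaningful. If an extra free variable is allowed, one can write out the Kripke semantics and apply the Gödel–Gentzen translation to it. We therefore use the *schematic* interpretations of Prawitz and Malmnäs [PM68], generalized by auxiliary predicates, auxiliary axioms and tuples of formulae (Def. 1 and 2).

The contributions are as follows.

1. Every derivability-preserving translation of IntQC collapses to finitely many truth values (Thm. 1). For translations of the traditional one-dimensional shape, even preserving and reflecting theoremhood is impossible (Cor. 1).
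2. The extensions of IntQC with a translation of dimension $k$ are exactly the logics of Heyting algebras of size at most $2^k$ (Thm. 2). Thus, in dimension one, classical logic is the only consistent example.
3. Theoremhood alone can be translated in dimension two (Thm. 3). The proof rests on the subformula property of the refined calculus.
4. Exactly seven maximal polarity classes need no translation at all (Thm. 4).

The closest earlier work concerns fragments. The two logics agree on formulae without $\forall$ [Fit69]. Matsuda and Takagi [MT22] determined the sets of truth-functional connectives for which they agree in the presence of both quantifiers; among the usual connectives, the difference is caused by $\lor$. For the usual connectives, Thm. 4 refines both results by taking polarities into account. It is the analogue of Orevkov's classification for classical logic [Ore68] (see [Fel26] for a recent account). A collapse related in spirit to Thm. 1 is the equivalence of (CD) with excluded middle over Heyting arithmetic [FK20, Prop. 7.1]. That result concerns the unchanged connectives and relies on decidable atoms.

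**Outline.** Sect. 2 fixes the logics and the notion of translation. Sect. 3–5 prove Thm. 1–3, Sect. 6 treats polarity classes, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 First-Order Intuitionistic Logics

We use the language of [Lyo21, Sect. 2.2], with countably many predicate symbols of each arity:

$$\phi::=p(x_1,\dots,x_n)\mid\bot\mid\phi\lor\phi\mid\phi\land\phi\mid\phi\supset\phi\mid\exists x\phi\mid\forall x\phi.$$

We write $\top$ for $\bot\supset\bot$ and $\equiv$ for bi-implication.

A *model* $M=(W,\le,D,V)$ consists of a preorder, non-empty domains $D_w$ that increase along $\le$, and a monotone valuation. Forcing $\Vdash$ is defined as usual and persists along $\le$. Elements may occur in sentences as parameters, and the *truth set* of a sentence is the set of worlds forcing it. Each world also determines a classical structure on its domain.

IntQ is the logic of all models, and IntQC is the logic of the constant-domain models. We write $T\models\chi$ if the universal closure of $\chi$ is forced throughout every model that forces the sentences of $T$ everywhere. Domains may increase in these models, so $\models$ is consequence in IntQ.

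We use the strong completeness of IntQC [Gör71, GSS09]: if a set of sentences does not derive a sentence $\phi$ in IntQC, then the root of some rooted constant-domain model forces the set and refutes $\phi$.

An *extension* of IntQC is a superset closed under modus ponens, generalization, and substitution of formulae for predicate symbols. For a finite Heyting algebra $A$, an *$A$-valued structure* interprets predicates as functions from tuples over a non-empty set into $A$. It interprets $\forall$ and $\exists$ as meet and join. The *logic of* a set of finite algebras consists of the formulae that always take the value $1$.

Following Gödel [Göd32], we put

$$B_m:=\bigvee_{0\le i<j\le m}(q_i\equiv q_j).$$

This formula fails in the $(m+1)$-element chain, so $B_m\notin\mathsf{IntQC}$.

### 2.2 Schemes and Translations

Fix $k\ge1$. The target language has symbols $p^1,\dots,p^k$ for each source symbol $p$, of the same arity, together with any number of *auxiliary* predicate symbols. A *template* is a sentence built from auxiliary symbols and place-holders. Substitution for place-holders avoids capture.

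**Definition 1 (Scheme).** A *scheme* $t$ of dimension $k$ consists of:

- a set $T$ of auxiliary sentences and an auxiliary formula $E(x)$;
- $k$-tuples of templates $F_{at},F_\bot,F_\lor,F_\land,F_\supset$, and a single template $\delta$, all with propositional place-holders;
- $k$-tuples of templates $F_\exists,F_\forall$ with unary place-holders.

It assigns to each formula $\phi$ a $k$-tuple $\phi^t$ and a formula $\phi^\delta:=\delta(\phi^t)$, where

$$p(\vec x)^t:=F_{at}(p^1(\vec x),\dots,p^k(\vec x)),\qquad\bot^t:=F_\bot,$$
$$(\phi\circ\psi)^t:=F_\circ(\phi^t,\psi^t),\qquad(Qx\phi)^t:=F_Q(\lambda x.\phi^t).$$

One may read $\phi^t$ as the value of $\phi$, read $\delta$ as saying that a value is designated, and read $E$ as the range of the variables.

**Definition 2 (Weak Translation, Translation).** A scheme is a *weak translation* of a logic $L$ if, for all sentences $\phi$, we have $\phi\in L$ iff $T\models\phi^\delta$. It is a *translation* of $L$ if, in addition, $T\models\exists xE(x)$ and the following hold:

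- **(T1)** $T\models E(\vec y)\land\phi_1^\delta\land\dots\land\phi_n^\delta\supset\psi^\delta$ whenever $\phi_1\land\dots\land\phi_n\supset\psi\in L$, where $n\geq0$;
- **(T2)** $T\models E(\vec y)\land\forall x(E(x)\supset\phi^\delta)\supset(\forall x\phi)^\delta$.

Here $E(\vec y)$ asserts $E$ of the free variables of $\phi_1,\dots,\phi_n,\psi$ in (T1), and of $\forall x\phi$ in (T2).

These conditions say that derivations from assumptions, including generalization, are preserved. For example, the Gödel–Gentzen and Kolmogorov translations are one-dimensional translations of classical logic with $\delta(p)=p$. Kuroda's has $\delta(p)=\neg\neg p$.

Our main tool is the duplication of elements. Let $M$ be a model and let $(I_w)_{w\in W}$ be non-empty sets that increase along $\le$. A *copy* of $M$ is a model on the same frame, with domains $D_w\times I_w$, whose auxiliary symbols are interpreted through the first projection.

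**Lemma 1 (Copying).**

(i) *A formula whose symbols are all interpreted through the first projection is forced of some elements in a copy iff it is forced of their projections in $M$. In particular, copies of a model of $T$ are models of $T$.*

(ii) *Let $G$ be a template with propositional place-holders. Let $\vec\chi'$ and $\vec\chi''$ be tuples of sentences with parameters at $w$ in copies $M'$ and $M''$ of $M$. If corresponding members are forced at the same worlds $v\ge w$, then $M',w\Vdash G(\vec\chi')$ iff $M'',w\Vdash G(\vec\chi'')$.*

*Proof.* Claim (i) follows by induction on the formula, since the projection is onto at every world. For (ii), restrict to the worlds above $w$, interpret the place-holders by the common truth sets, and apply (i). ∎

Note that if $\phi$ is built from $\psi_1,\dots,\psi_n$ by connectives, then $\phi^\delta=G(\psi_1^t,\dots,\psi_n^t)$ for a template $G$ that depends only on the pattern of connectives.

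## 3 Translation Part I: Collapse

We first explain the idea. Axiom (CD) makes a quantifier disregard duplicates that appear only at later worlds. A template, however, cannot tell at those later worlds which duplicates were there first. The identity of the original elements can then be recorded only in the $k$ truth values at the earlier worlds, and we apply the pigeonhole principle.

The argument needs only two consequences of (T1) and (T2):

- **(S1)** condition (T1) holds for $L=\mathsf{IntQC}$ and sentences $\phi_i,\psi$;
- **(S2)** $T\models\forall x\,\phi^\delta\supset(\forall x\phi)^\delta$ whenever $\forall x\phi$ is a sentence.

**Theorem 1 (Collapse).** *If a scheme of dimension $k$ satisfies (S1) and (S2), then $T\models(B_{2^k})^\delta$.*

*Proof.* Put $m:=2^k$ and $B:=B_m$. Say that a world *accepts* a sentence $\phi$ if it forces $\phi^\delta$. Let $M$ be a model of $T$, and let $U$ be the upward closed set of worlds that accept $B$. Suppose for a contradiction that $U\ne W$.

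For each $i\le m$, let $M_i$ be the copy of $M$ with

$$I_v:=\{0,\dots,m\}\ \text{ for }v\in U,\qquad I_v:=\{i\}\ \text{ for }v\notin U.$$

Interpret the letters $q_j^l$ as in $M$. For a unary source symbol $r$, let $r^l((a,j))$ hold at $v$ iff $q_j^l$ does. By Lem. 1(i), $M_i$ is a model of $T$ in which $B$ is accepted exactly on $U$.

*Step 1: every world of $M_i$ accepts $(\forall x\,r(x)\equiv q_i)\lor B$.*

Let $(a,j)$ be an element at $v$. The tuples $r((a,j))^t$ and $q_j^t$ agree above $v$. Hence $v$ accepts $(r((a,j))\equiv q_i)\lor B$ iff it accepts $(q_j\equiv q_i)\lor B$.

If $j=i$, the latter is a theorem and is accepted by (S1). If $j\ne i$, then $v\in U$, so $v$ accepts $B$ and, by (S1), the disjunction. By (S2), every world therefore accepts

$$\forall x\big((r(x)\equiv q_i)\lor B\big).$$

By (CD), this sentence implies $\forall x(r(x)\equiv q_i)\lor B$, and hence $(\forall x\,r(x)\equiv q_i)\lor B$. An application of (S1) completes the step.

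*Step 2: two of the copies give $\forall x\,r(x)$ the same value above some $w\notin U$.*

Let $\theta_i^1,\dots,\theta_i^k\subseteq W$ be the truth sets of the components of $(\forall x\,r(x))^t$ in $M_i$. The models $M_i$ coincide on the upward closed set $U$, so $\theta_i^l\cap U$ does not depend on $i$.

Choose $w\notin U$ for which the number of pairs $(i,l)$ with $w\in\theta_i^l$ is greatest. By persistence and maximality, every $v\ge w$ outside $U$ belongs to exactly the same sets $\theta_i^l$ as $w$.

There are $2^k+1$ indices, so for some $i<j$ we have $w\in\theta_i^l$ iff $w\in\theta_j^l$, for all $l\le k$. It follows that $\theta_i^l$ and $\theta_j^l$ agree at every $v\ge w$, whether or not $v\in U$.

*Step 3: the contradiction.*

By Step 1, $w$ accepts $(\forall x\,r(x)\equiv q_j)\lor B$ in $M_j$. By Step 2 and Lem. 1(ii), it accepts this sentence in $M_i$ too. In $M_i$ it also accepts $(\forall x\,r(x)\equiv q_i)\lor B$.

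Together these sentences imply $(q_i\equiv q_j)\lor B$, and hence $B$. By (S1), $w$ accepts $B$, contradicting $w\notin U$. ∎

**Corollary 1.** *Let $L$ be IntQC, or any extension of it that contains no $B_m$.*

(i) *$L$ has no translation of any dimension.*

(ii) *$L$ has no weak translation in which $\delta$ is the conjunction of the $k$ components. In particular, no one-dimensional scheme satisfies "$\phi\in L$ iff $T\models\phi^t$" for all sentences $\phi$.*

*Proof.* Claim (i) is immediate. For (ii), suppose such a weak translation exists. Throughout any model of $T$, all components of $\tau^t$ are forced for every sentence $\tau\in L$. Replace $\delta$ by $\delta'(\vec p):=\delta(F_\supset(\top^t,\vec p))$, so that $\phi^{\delta'}=(\top\supset\phi)^\delta$. We verify (S1) and (S2) for $\delta'$.

Both rest on the following observation. Suppose $\chi\supset\psi$ is a sentence in $L$ and $w$ forces all components of $\chi^t$. Then $\chi^t$ agrees with $\top^t$ above $w$, so $(\top\supset\psi)^t$ agrees there with $(\chi\supset\psi)^t$. Hence $w\Vdash\psi^{\delta'}$.

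For (S1), suppose $w\Vdash\phi_i^{\delta'}$ for all $i$, and take $\chi:=\bigwedge_i(\top\supset\phi_i)$. Above $w$, the tuple $\chi^t$ agrees with the translation of the theorem $\top\land\dots\land\top$, so the observation applies.

For (S2), suppose $w\Vdash\forall x\,\phi^{\delta'}$, and take $\chi:=\forall x(\top\supset\phi)$ and $\psi:=\forall x\phi$. By replacement of equivalents in $F_\forall$, the tuple $\chi^t$ agrees above $w$ with the translation of the theorem $\forall x\top$. The observation applies again.

Thm. 1 now gives $T\models(\top\supset B_{2^k})^\delta$. Thus $B_{2^k}\in L$, a contradiction. ∎

**Remark 1.** These proofs never change the frame. They remain valid if $\models$ is restricted to any class of frames, provided arbitrary increasing domains are allowed. For example, no infinite-valued first-order Gödel logic has a translation into the logic of linear frames with increasing domains.

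## 4 Translation Part II: Classification

We now show that the bound in Thm. 1 is exact, and identify all translatable extensions. The proof uses Jankov's diagram formulae [Jan63]. Its first claim is the familiar completeness argument for finite-valued extensions of IntQC (cf. [Shi93]).

**Theorem 2 (Classification).** *An extension $L$ of IntQC has a translation of dimension $k$ iff $L$ is the logic of a set of Heyting algebras with at most $2^k$ elements each.*

*Proof.* ($\Leftarrow$) Up to isomorphism there are finitely many such algebras, say $A_1,\dots,A_n$. By adding the trivial algebra we may assume $n\ge1$. Fix surjections $\{0,1\}^k\to A_i$, and let $T$ say that exactly one of $n$ auxiliary letters holds. In a classical model of $T$, a $k$-tuple of formulae then denotes an element of the selected algebra.

Let $F_{at}$ be the identity, and define the templates for $\bot$ and the connectives by truth tables. The meet and join of a family depend only on the set of values it takes. Hence $F_\forall$ and $F_\exists$ can be Boolean combinations of the auxiliary letters and the sentences "for some $x$, the tuple at $x$ denotes $h$". Let $\delta$ say that the tuple denotes $1$, and let $E:=\top$.

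Every $A_i$-valued structure arises in this way, so Def. 2 holds with classical consequence in place of $\models$. Now apply the Gödel–Gentzen translation to $T$ and to all templates. Its images are stable under double negation, so up to equivalence it commutes with substitution into templates. It also commutes with $\land$, $\supset$ and $\forall$. The resulting scheme therefore satisfies Def. 2.

($\Rightarrow$) By Thm. 1, $B_m\in L$ for $m=2^k$. Let $\mathcal A$ consist of the Heyting algebras of size at most $m$ that have a second greatest element and validate the propositional formulae of $L$. We show that $L$ is the logic of $\mathcal A$. It suffices to consider sentences $\phi$.

*Claim 1: if $\phi\notin L$, then $\phi$ fails in some member of $\mathcal A$.*

By strong completeness, some rooted constant-domain model forces the universal closures of all members of $L$ and refutes $\phi$. The truth sets of sentences with parameters form a Heyting algebra $A$.

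The root forces every instance of $B_m$, so $|A|\le m$. The union of the proper members of $A$ omits the root, and is therefore second greatest. Closure of $L$ under substitution now gives $A\in\mathcal A$.

Since the domain is constant, the quantifiers act as intersections and unions of truth sets. These are meets and joins in the finite algebra $A$. Thus the model is an $A$-valued structure refuting $\phi$.

*Claim 2: if $\phi\in L$, then $\phi$ is valid in every $A\in\mathcal A$.*

Take letters $q_h$, for $h\in A$, that do not occur in $\phi$. Let $\Delta$ be the conjunction of $q_0\equiv\bot$ and all formulae $q_{g\circ h}\equiv(q_g\circ q_h)$ with $\circ\in\{\lor,\land,\supset\}$. Let $s$ be the second greatest element of $A$.

The formula $\Delta\supset q_s$ fails in $A$, so it is not in $L$. Hence some world $w$ of a model $M$ of $T$ does not accept it.

Suppose that an $A$-valued structure with domain $I$ and valuation $\|\cdot\|$ has $\|\phi\|\ne1$. Form the copy of $M$ with $I_v=I$ for all $v$, keeping the letters $q_h^l$ unchanged. For each symbol $p$ of $\phi$, let $p^l((a_1,i_1),\dots,(a_n,i_n))$ hold exactly where $q^l_{\|p(i_1,\dots,i_n)\|}$ holds.

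By (T1), the sentences accepted at a world $v$, with parameters satisfying $E$ at $v$, are closed under consequence in $L$. We show by induction on subformulae $\psi$ of $\phi$ that

$$v\ \text{ accepts }\ \Delta\supset\big(\psi(\vec b)\equiv q_{\|\psi(\vec\imath)\|}\big)\tag{1}$$

whenever $v\Vdash E(\vec b)$ and $\vec\imath$ lists the second components of $\vec b$.

*Base case.* For an atom of value $h$, Lem. 1(ii) reduces (1) to the theorem $\Delta\supset(q_h\equiv q_h)$. For $\bot$, the formula in (1) is itself a theorem.

*Inductive step.* For a connective, (1) follows from the induction hypothesis, the definition of $\Delta$, and (T1).

Let $\psi=\forall y\chi$ have value $h$. Since $A$ is finite, $h$ is the meet of the values $\|\chi(\vec\imath,j)\|$ for finitely many $j\in I$. Choose $a$ with $M,v\Vdash E(a)$. The induction hypothesis for the corresponding elements $(a,j)$, together with (T1), shows that $v$ accepts $\Delta\supset(\forall y\chi\supset q_h)$.

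Conversely, let $c$ satisfy $E$ at some $v'\ge v$. Since $h$ lies below the value of the corresponding instance of $\chi$, the induction hypothesis shows that $v'$ accepts $\Delta\supset(q_h\supset\chi(\vec b,c))$. By (T2) and (T1), $v$ accepts $\Delta\supset(q_h\supset\forall y\chi)$. This proves (1).

For $\psi=\exists y\chi$, finitely many witnesses give $\Delta\supset(q_h\supset\exists y\chi)$. Applying (T2) to $\Delta\supset(\chi\supset q_h)$ gives the converse. This completes the induction.

Now $w$ accepts both $\phi$ and $\Delta\supset(\phi\equiv q_{\|\phi\|})$. Since $\|\phi\|\le s$, it accepts $\Delta\supset q_s$ in the copy. By Lem. 1(i) it does so in $M$, a contradiction. ∎

**Corollary 2.** *Classical logic is the only consistent extension of IntQC with a one-dimensional translation. For $n\geq2$, the least dimension of a translation of $n$-valued first-order Gödel logic is $\lceil\log_2n\rceil$.*

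*Proof.* The only non-trivial Heyting algebra with at most two elements is Boolean. For the second claim, Thm. 2 gives the upper bound. The lower bound holds because the $n$-element chain refutes $B_m$ whenever $m<n$. ∎

## 5 Translation Part III: Theoremhood via Nested Sequents

We next show that the hypotheses of Cor. 1 cannot simply be dropped. We use the calculus $\mathsf{DIntQC}$ of [Lyo21, Sect. 5.4], a relative of Fitting's calculus [Fit14].

A *nested sequent* is a finite tree of sequents $\Gamma\Rightarrow\Delta$. We count a node among its own descendants. A nested sequent is initial if $\bot$ occurs on the left, or if an atom occurs on the left of a node and on the right of a descendant. The rules for $\land$ and $\lor$ are the usual ones, applied within a node. Read bottom-up, the remaining rules are:

- $(\supset_r)$ replaces $\phi\supset\psi$ on the right by a new child $\phi\Rightarrow\psi$.
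- $(Pr_\supset)$, given $\phi\supset\psi$ on the left, adds $\phi$ on the right of a descendant in one premise, and $\psi$ on the left of that descendant in the other.
- $(\forall_l)$, given $\forall x\phi$ on the left, adds $\phi(a/x)$ on the left of a descendant.
- $(\exists_r)$, given $\exists x\phi$ on the right, adds $\phi(a/x)$ beside it.
- $(\exists_l)$ replaces $\exists x\phi$ on the left by $\phi(a/x)$, with $a$ fresh.
- $(\forall_r)$ replaces $\forall x\phi$ on the right by a new child $\Rightarrow\phi(a/x)$, with $a$ fresh.

(NB. On a tree, the $S5$ side condition permits any parameter in $(\forall_l)$ and $(\exists_r)$.) The completeness theorem states that $\Rightarrow\phi$ is derivable for every sentence $\phi\in\mathsf{IntQC}$ [Lyo21, Sect. 5.3–5.4]. Every formula in such a derivation is an instance of a subformula of $\phi$.

Take one auxiliary binary symbol $\in$, and write

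$$C_x\chi:=\exists c\,\forall x(x\in c\equiv\chi).$$

We abbreviate this to $C\chi$ when $x$ is not free in $\chi$. Let $T_0$ consist of $C\bot$ and the universal closures of

$$C_x(x\in c\circ x\in d)\quad\text{for }\circ\in\{\lor,\land,\supset\},$$
$$\forall x(x\in c\lor y\in d)\supset\forall x(x\in c)\lor y\in d.$$

Replacing an axiom schema by quantification over codes is a familiar device (cf. [Kle52]). The point here is that codes for *unary* predicates suffice, so the hypotheses we need can be generated by templates:

$$H_{p(\vec x)}:=Cp(\vec x),\qquad H_\bot:=\top,\qquad H_{\phi\circ\psi}:=H_\phi\land H_\psi,$$
$$H_{Qx\phi}:=\forall xH_\phi\land C_x\phi\land C(Qx\phi).$$

Identifying $p^1$ with $p$, the assignment $\phi^t:=(\phi,H_\phi)$ is a scheme of dimension two. We take $T:=T_0$, $E:=\top$ and $\delta(p,h):=h\supset p$.

**Theorem 3.** *For every sentence $\phi$, we have $\phi\in\mathsf{IntQC}$ iff $\bigwedge T_0\land H_\phi\supset\phi\in\mathsf{IntQ}$. Thus IntQC has a weak translation of dimension two.*

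*Proof.* Suppose first that $\phi$ has a rooted constant-domain counter-model. By Lem. 1(i) we may assume that its domain is infinite. There is then a surjection $c\mapsto\chi_c(x)$ from the domain onto the source formulae with parameters and at most $x$ free. Let $a\in c$ hold exactly where $\chi_c(a)$ is forced. The expanded model forces $T_0$ and $H_\phi$, and still refutes $\phi$.

Conversely, take a derivation of $\Rightarrow\phi$, a model of $T_0$, and a world $w\Vdash H_\phi$. We regard the parameters of the derivation as free variables, and call a formula *good* if $w$ forces its universal closure. The definitions give three facts.

(a) The formulae $\chi$ for which $C_x\chi$ is good include $\bot$ and are closed under $\lor$, $\land$ and $\supset$.

(b) If $\chi$ occurs in the derivation, then $C\chi$ is good. If $Qx\chi$ occurs in it, then $C_x\chi$ is good.

(c) If $C_x\chi$ and $C\xi$ are good and $x$ is not free in $\xi$, then $\forall x(\xi\lor\chi)\supset\xi\lor\forall x\chi$ is good.

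For a nested sequent $X$ with root $\Gamma\Rightarrow\Delta$ and immediate subtrees $X_i$, put

$$\iota(X):=\bigwedge\Gamma\supset\bigvee\Delta\lor\bigvee_i\iota(X_i).$$

Under an assignment at a world $v$, this formula fails iff some order-preserving map from nodes to worlds above $v$ forces all left formulae and refutes all right formulae. We prove that $\iota(X)$ is good for every $X$ in the derivation, by induction on height.

*Base case.* By persistence, no such map exists for an initial sequent.

*Inductive step.* Consider a rule other than $(\forall_r)$ and $(\exists_l)$. A refuting map for its conclusion gives one for a premise. For $(\supset_r)$ we extend the map by a world witnessing the failure of the implication, and otherwise we keep it unchanged. In $(\forall_l)$ and $(\exists_r)$, the value of $a$ lies in $D_v$ and so exists at every world concerned. If $a$ is new, we give it any value in $D_v$.

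For the two remaining rules, the premise and conclusion translate, up to equivalence in IntQ, to $G[\chi(a/x)]$ and $G[\forall x\chi]$. Here $G$ is the possibly empty context

$$G[\,\cdot\,]=\gamma_0\supset\xi_0\lor\big(\gamma_1\supset\xi_1\lor\cdots(\gamma_n\supset\xi_n\lor\,\cdot\,)\big)$$

read off the path to the active node. For $(\forall_r)$, the formula $\forall x\chi$ is principal. For $(\exists_l)$ with principal formula $\exists x\psi$, we take $\chi:=\psi\supset\eta$, where $\eta$ translates the rest of the active subtree.

The formulae $\gamma_i$, $\xi_i$ and $\eta$ are propositional combinations of formulae in the conclusion, so they do not contain $a$. By the induction hypothesis, $\forall xG[\chi]$ is good. By (a) and (b), each $C\xi_i$ is good, and so is $C_xG'[\chi]$ for every inner part $G'$ of $G$.

We can therefore move $\forall x$ inward, past each $\gamma_i\supset$ by intuitionistic logic and past each $\xi_i\lor$ by (c). Hence $G[\forall x\chi]$ is good.

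At the end sequent we obtain $w\Vdash\phi$. ∎

By Cor. 1(i), this scheme cannot preserve derivability. The proof shows where the difficulty lies: $H_\phi$ supplies codes for the subformulae of $\phi$, but none for a cut formula.

## 6 Fragments That Need No Translation

In a sequent $\Gamma\Rightarrow\psi$, the members of $\Gamma$ are negative and $\psi$ is positive. Signs pass to immediate subformulae, except that they switch in antecedents of implications. We write $\forall^-$ for a negative occurrence of $\forall$, and similarly for the other symbols. An occurrence is *strictly positive* within a formula if it lies in no antecedent of that formula.

A set $\sigma$ of signed symbols is *conservative* if $\bigwedge\Gamma\supset\psi\in\mathsf{IntQC}$ implies $\bigwedge\Gamma\supset\psi\in\mathsf{IntQ}$ for all sequents in which no member of $\sigma$ occurs.

**Theorem 4.** *A set of signed symbols is conservative iff it includes one of the following:*

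| | | | |
|---|---|---|---|
| 1. $\{\forall^-\}$ | 2. $\{\lor^-\}$ | 3. $\{\forall^+,\exists^-\}$ | 4. $\{\forall^+,\supset^+\}$ |
| 5. $\{\supset^-,\lor^+,\exists^+\}$ | 6. $\{\supset^-,\forall^+,\exists^+\}$ | 7. $\{\supset^-,\forall^+,\land^+\}$ | |

Classes 4 and 5 already occur in Orevkov's list [Ore68]. For the next two lemmata, fix a model with root $w_0$ that forces $\Gamma$ and refutes $\psi$, the free variables having been replaced by elements of $D_{w_0}$. We must produce a constant-domain counter-model.

The first lemma covers classes 1 and 2 at once. Its use of partial functions on a tree follows the idea of [Kri65, MT22].

**Lemma 2.** *If no negative subformula $\forall x\chi$ contains a strictly positive $\lor$, then the sequent has a constant-domain counter-model.*

*Proof.* The new worlds are the finite sequences $w_0\le w_1\le\dots\le w_n$, ordered by extension. Let $\ell(s)$ be the last entry of $s$. A *stuttering extension* of $s$ appends zero or more copies of $\ell(s)$.

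The new domain consists of all *names*. A name is a partial function $f$ on sequences such that:

- $f(s)\in D_{\ell(s)}$ whenever $f(s)$ is defined;
- once defined, $f$ keeps its value on all extensions;
- every sequence has a stuttering extension at which $f$ is defined.

Write $s\triangleleft\phi(\vec f)$ if $\ell(u)\Vdash\phi(\vec f(u))$ for all $u\ge s$ at which $\vec f$ is defined. By the third condition, adding unused names to $\vec f$ does not affect this relation. Define the new forcing relation $\Vdash'$ on atoms to be $\triangleleft$.

Given values on an antichain of sequences, we extend them upward and use a fixed element of $D_{w_0}$ at all sequences incomparable with the antichain. This yields a name in two cases: when the antichain is a singleton, and when it consists of the minimal $u\ge s$ at which a given tuple of names is defined. In either case, a sufficiently long stuttering extension of any sequence is not strictly below the antichain.

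We prove two claims by simultaneous induction on occurrences $\phi$.

- **(P)** If $\phi$ is positive and $s\Vdash'\phi(\vec f)$, then $s\triangleleft\phi(\vec f)$.
- **(N)** If $\phi$ is negative and $s\triangleleft\phi(\vec f)$, then $s\Vdash'\phi(\vec f)$, provided that $\vec f$ is defined at $s$ or $\phi$ has no strictly positive $\lor$.

Atoms, $\bot$ and $\land$ are immediate in both claims.

For (P), persistence lets us assume that $\vec f$ is defined at $s$, and we must show $\ell(s)\Vdash\phi(\vec f(s))$. Disjunction is immediate.

- If $\phi=\chi\supset\xi$ and $v\ge\ell(s)$ forces $\chi$, then $sv\Vdash'\chi$ by (N). Hence $sv\Vdash'\xi$, and $v\Vdash\xi$ by (P).
- If $\phi=\forall x\chi$, $v\ge\ell(s)$ and $a\in D_v$, apply (P) to a name with value $a$ at $sv$.
- If $\phi=\exists x\chi$, apply (P) at a stuttering extension of $s$ where the witness is defined.

For (N), the cases are as follows.

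- If $\phi$ is a disjunction, then $\vec f$ is defined at $s$. One disjunct holds at $\ell(s)$, and (N) applies to it.
- If $\phi=\chi\supset\xi$ and $u\ge s$ has $u\Vdash'\chi$, then $u\triangleleft\chi$ by (P). Hence $u\triangleleft\xi$, and (N) applies.
- If $\phi=\forall x\chi$, then $s\triangleleft\chi(\vec f,g)$ for every name $g$. By the hypothesis of the lemma, (N) applies to $\chi$.
- If $\phi=\exists x\chi$, choose witnesses at the minimal $u\ge s$ where $\vec f$ is defined, and extend them to a name $g$. Then $s\triangleleft\chi(\vec f,g)$, and $g$ is defined at $s$ if $\vec f$ is. So (N) applies.

Represent the parameters by constant total names. By (N) and (P), the root forces $\Gamma$ and refutes $\psi$. ∎

**Lemma 3.** *The sets 3–7 are conservative.*

*Proof.* We use the fact that a $\supset$-free sentence forced at a world is classically true at that world.

*Class 3.* Restrict all domains to $D_{w_0}$. The only quantifiers are $\forall^-$ and $\exists^+$. By induction, forced negative formulae remain forced and refuted positive formulae remain refuted.

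*Class 4.* Keep only the root. Positive subformulae contain neither $\supset$ nor $\forall$, so their truth values there are unchanged. By induction, forced negative subformulae remain true.

In classes 5–7, every negative subformula is $\supset$-free.

*Class 5.* Positive subformulae are built using $\land$, $\forall$ and $\supset$. By induction, a positive formula refuted at $w$ is classically false at some $v\ge w$. For an implication, this uses persistence of the antecedent and the fact above. The world so obtained for $\psi$ is a one-world counter-model.

*Class 6.* Keep the frame and take the constant domain $D_{w_0}\cup\{*\}$. Atoms containing $*$ are true everywhere, and the other atoms are unchanged. Write $a\preceq b$ if $b=a$ or $b=*$.

By induction, a $\supset$-free formula forced of $\vec a$ is forced in the new model of every $\vec b\succeq\vec a$. For $\exists$, use the witness $*$. For $\forall$, note that every $b$ lies above some $a\in D_{w_0}$. Thus $\Gamma$ and all forced antecedents remain forced. Positive subformulae lie under no quantifier, so a second induction shows that refuted ones remain refuted.

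*Class 7.* Let $N\supseteq D_{w_0}$ be infinite and at least as large as every $D_v$. Let $\pi_0:N\to D_{w_0}$ fix $D_{w_0}$ pointwise. The new model has domain $N$, and its worlds are all sets of atomic sentences over $N$, ordered by inclusion. Each world makes exactly its own members true.

For an instance $\phi$ over $N$ of a positive subformula, define $At(\phi)$ by

$$At(\alpha)=\{\alpha\}\text{ for atoms},\qquad At(\bot)=\emptyset,\qquad At(\chi\supset\xi)=At(\xi),$$
$$At(\chi\lor\xi)=At(\chi)\cup At(\xi),\qquad At(\exists x\chi)=\bigcup_{n\in N}At(\chi(n/x)).$$

Let $u_\phi$ be the complement of $At(\phi)$. Write $\phi^\pi$ for the result of applying a map $\pi$ to the parameters of $\phi$. We first claim:

$$\text{if }v\nVdash\phi^{\pi_0},\ v\Vdash\chi^{\pi_0}\text{ and }\chi\text{ is }\supset\text{-free, then }u_\phi\Vdash'\chi.\tag{2}$$

Choose a surjection $\pi:N\to D_v$ that agrees with $\pi_0$ on the parameters of $\phi$ and $\chi$. Let $u$ be the set of atoms $\alpha$ with $v\Vdash\alpha^\pi$. If $u$ met $At(\phi)$, induction on $\phi$ would give $v\Vdash\phi^\pi$. Hence $u\subseteq u_\phi$.

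Since $\pi$ is onto, $\chi$ is classically true in $u$. As $\chi$ is $\supset$-free and the domain is constant, $u\Vdash'\chi$. Persistence gives (2).

Next, if some $v$ refutes $\phi^{\pi_0}$, then $u_\phi\nVdash'\phi$. We argue by induction, the cases of atoms and $\bot$ being immediate. For $\lor$ and $\exists$, each disjunct or instance $\xi$ is refuted at $u_\xi\supseteq u_\phi$, and hence at $u_\phi$. For $\phi=\chi\supset\xi$, some world forces $\chi^{\pi_0}$ and refutes $\xi^{\pi_0}$. Then $u_\phi=u_\xi$ forces $\chi$ by (2), and refutes $\xi$ by the induction hypothesis.

Thus $u_\psi$ refutes $\psi$, and it forces $\Gamma$ by (2). ∎

*Proof of Thm. 4.* Sufficiency follows from Lem. 2 and 3. For necessity, consider the following sequents. Each uses $\forall^-$, $\lor^-$, and only the further symbols listed.

| | Sequent | Further symbols |
|---|---|---|
| (a) | $\forall x(p(x)\lor q)\Rightarrow\forall xp(x)\lor q$ | $\forall^+,\lor^+$ |
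| (b) | $\forall x(p(x)\lor q),\ \forall xp(x)\supset q\Rightarrow q$ | $\forall^+,\supset^-$ |
| (c) | $\forall x(s(x,a)\lor\forall z\,s(z,b))\Rightarrow\exists y\forall x\,s(x,y)$ | $\forall^+,\exists^+$ |
| (d) | $\forall x((r(x)\supset q')\lor q),\ (\exists x\,r(x)\supset q')\supset q\Rightarrow q$ | $\exists^-,\supset^+,\supset^-$ |
| (e) | $\forall x(s(x,a)\lor\forall z\,s(z,b))\Rightarrow\exists y\big(\exists x\,r(x)\supset\exists x(r(x)\land s(x,y))\big)$ | $\exists^-,\supset^+,\exists^+,\land^+$ |

Each is valid in IntQC, by applying (CD) to its first formula.

For a counter-model, take $w<u$ with $D_w=\{a,b\}$ and $D_u=\{a,b,c\}$. At $w$, exactly $p(a)$, $p(b)$, $s(a,a)$ and $s(b,a)$ hold. At $u$, add $q$, $r(c)$, and $s(z,b)$ for every $z$. Then $w$ refutes (a)–(d).

For (e), add a second successor $v$ of $w$, with domain $\{a,b\}$ and the single new fact $r(a)$. The witness $y=a$ fails at $u$, and $y=b$ fails at $v$.

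Now suppose $\sigma$ includes none of the seven sets. Then it permits $\forall^-$ and $\lor^-$. If it permits $\forall^+$, then by set 5 it permits (a), (b) or (c). Otherwise, by sets 3 and 4, it permits $\exists^-$ and $\supset^+$. If it also permits $\supset^-$, it permits (d). If not, sets 6 and 7 show that it permits (e). In every case $\sigma$ is not conservative. ∎

## 7 Conclusion and Future Work

The passage from the $S4$ to the $S5$ side condition cannot be reproduced by a derivability-preserving scheme. Every such attempt validates a finite-valued law, and the extensions of IntQC that can be translated are exactly the logics of finitely many finite Heyting algebras. Cut-free proofs nevertheless allow theoremhood to be translated, and on seven polarity classes no translation is needed.

Three questions remain open. First, we do not know whether IntQC has a weak translation of dimension one with an arbitrary template $\delta$. Second, we do not know whether the auxiliary predicate in Thm. 3 can be avoided. Last, Thm. 1 relies on duplicating elements, so it does not cover a target logic with equality, or atomic clauses that quantify over the arguments of a predicate.
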